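\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{{\mathcal D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}

\title[Stability of the Rescaled Pure Greedy Algorithm]{Sharp Stability Exponents for the Rescaled Pure Greedy Algorithm for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Rescaled Pure Greedy Algorithm with step parameter $\mu>1$, under the assumptions for which Gao and Petrova proved the rate $m^{1-q}$. For each fixed problem and each $\eps>0$, the coefficients of the $m$-th output have absolute sum ${\mathcal O}(m^{(q-1)\mu/(\mu-1)+\eps})$. If the algorithm is run on another objective of the same class, whose derivatives along the dictionary elements are wrong by at most $\delta$, then early stopping gives the accuracy ${\mathcal O}(\delta^{(\mu-1)/(2\mu-1)-\eps})$. Examples in $\ell_q$ show that neither exponent can be improved, whatever the stopping rule. They also identify the best constant in the convergence rate.

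\smallskip
\noindent
{\bf Key Words:} Greedy Algorithms, Convex Optimization, Stability, Lower Bounds.
\end{abstract}

\maketitle

\section{Introduction}
\label{Intr}

Let $E$ be a convex function on a real Banach space $X$, and consider the problem
\begin{equation}
\label{Eq}
\inf_{x\in X}E(x).
\end{equation}
A greedy algorithm for \eqref{Eq} works with a dictionary $\D$, that is, a set of unit vectors with dense span, and returns after $m$ steps a combination $x_m$ of $m$ of them. When $E$ is uniformly smooth of order $q\in(1,2]$, several such algorithms have error ${\mathcal O}(m^{1-q})$, see \cite{Z,T1,DT}. The simplest ones form convex combinations, and so need a minimizer $\bar x$ in the convex hull of the dictionary. Gao and Petrova \cite{GP}, building on \cite{P}, avoid this restriction with the update
$$
x_m=t_m(x_{m-1}-\lambda_m\varphi_m).
$$
Here $\varphi_m\in\D$ is the steepest direction, $\lambda_m$ is an explicit step that depends on a parameter $\mu>1$, and $t_m\in\R$ is found by line search. Their algorithm, the {\bf RPGA(co)}, has error ${\mathcal O}(m^{1-q})$ whenever $\bar x$ has an absolutely summable expansion in $\D$.

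In practice, the numbers $\lan E'(x),\varphi\ran$, $\varphi\in\D$, often come from sampling or quadrature and are known only to within some $\delta$. For methods that stay in the convex hull, this adds ${\mathcal O}(\delta)$ to the error, see for example \cite{FG}. It is natural to ask whether the theorem from \cite{GP} can be strengthened in the same way. The difficulty is that every factor $t_m$ multiplies all earlier coefficients, and with them all earlier errors.

The known stability results concern other kinds of errors. DeVore and Temlyakov \cite{DT} allow an error $\delta$ in the value of $E$ at each step and retain the rate $m^{1-q}$ for $m\le\delta^{-1/q}$. Dereventsov and Temlyakov \cite{DeT2} treat a class of algorithms that includes a rescaled one, assuming that $|\lan E'(x_m),x_m\ran|$ is small. In our setting this quantity is only known to be at most $\delta$ times the absolute sum of the coefficients of $x_m$, and that sum is what has to be estimated. The same authors point out in \cite{DeT1} that the behavior of the algorithm from \cite{P} under inexact evaluation of functionals is hard to predict. For the Orthogonal Greedy Algorithm, Siegel and Xu \cite{SX} showed that the coefficients of the outputs cannot be bounded in terms of those of the target.

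In this paper, we find the sharp exponents for the {\bf RPGA(co)}. Let
\begin{equation}
\label{kappa}
\kappa:=\frac{(q-1)\mu}{\mu-1},\qquad\text{so that}\qquad
\frac{q-1}{q-1+\kappa}=\frac{\mu-1}{2\mu-1}.
\end{equation}
Under the assumptions of \cite{GP}, we prove that the absolute sum of the coefficients of $x_m$ is at most $Cm^{\kappa+\eps}$. If the algorithm is applied to a perturbed objective that satisfies the same smoothness and boundedness conditions, then early stopping gives the accuracy $C\delta^{(\mu-1)/(2\mu-1)-\eps}$. Here $\eps>0$ is arbitrary, and $C$ depends on $\eps$ and on the problem.

Our main result is that these exponents are best possible for all $q$ and $\mu$. For every $\eps>0$ we construct one problem in $\ell_q$ for which a coefficient of $x_m$ exceeds $cm^{\kappa-\eps}$, and for which suitable linear perturbations of size $\delta$ keep the error of \emph{every} output above $c\,\delta^{(\mu-1)/(2\mu-1)+\eps}$. Its minimizer is a combination of two dictionary elements, and for $q=2$ its objective is strongly convex. The same example gives the best constant in the convergence rate, which is smallest for $\mu=q$. For $q=\mu=2$, the coefficients can therefore grow almost like $m^2$, and the attainable accuracy can be almost as poor as $\delta^{1/3}$. The loss is caused by the factors $t_m>1$. If the line search is confined to $[0,1]$, as in the algorithm AdaBoost.S from \cite{MRS}, the accuracy becomes ${\mathcal O}(\delta\log(1/\delta))$.

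Section \ref{cond} contains the assumptions and a lemma on sequences. In Section \ref{upper}, we recall the algorithm and prove the upper bounds. The example is constructed in Section \ref{lower}. Section \ref{weak} treats the weak version of the algorithm with constant parameters.

\section{Preliminaries}
\label{cond}

We write $\lan F,x\ran$ for the value of $F\in X^*$ at $x\in X$, and set
$$
\|F\|_\D:=\sup_{\varphi\in\D}|\lan F,\varphi\ran|,\qquad
\|x\|_1:=\inf\Big\{\sum_{\varphi\in\D}|c_\varphi|:\ x=\sum_{\varphi\in\D}c_\varphi\varphi\Big\}.
$$
Then $\|x\|\le\|x\|_1$, and $|\lan F,x\ran|\le\|F\|_\D\|x\|_1$ if $\|x\|_1<\infty$. As in \cite{GP}, we impose two conditions on the convex function $E:X\to\R$. Both refer to the set $\Omega:=\{x:\ E(x)\le E(0)\}$.

\begin{itemize}
\item {\bf Condition 0:} For all $x\in\Omega$, the Fr\'echet derivative $E'(x)$ exists, $\|E'(x)\|\le M_0$, and $\|x\|\le R$.
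\item {\bf Uniform Smoothness (US):} For some $\alpha,M>0$ and $1<q\le2$,
$$
E(x')-E(x)-\lan E'(x),x'-x\ran\le\alpha\|x'-x\|^q,\qquad x\in\Omega,\quad\|x'-x\|\le M.
$$
\end{itemize}

Throughout the paper, $\bar x$ is a minimizer of $E$, and we assume that
\begin{equation}
\label{stand}
\|\bar x\|_1<\infty,\qquad E(\bar x)<E(0),\qquad \mu>\max\{1,\alpha^{-1}M_0M^{1-q}\}.
\end{equation}

Let $\delta\ge0$. We call a convex function $\tilde E:X\to\R$ a \emph{$\delta$-perturbation} of $E$ if it satisfies {\bf Condition 0} and the {\bf US} condition with the same constants as $E$, and
$$
|(\tilde E-E)(x+s\varphi)-(\tilde E-E)(x)|\le\delta|s|,\qquad x\in X,\quad s\in\R,\quad\varphi\in\D.
$$
For everywhere differentiable functions, this inequality says that $\|\tilde E'(x)-E'(x)\|_\D\le\delta$ for all $x$. We always normalize so that $\tilde E(0)=E(0)$. Both functions are convex and bounded near $0$, hence continuous, and therefore
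\begin{equation}
\label{close}
|\tilde E(x)-E(x)|\le\delta\|x\|_1\qquad\text{if }\|x\|_1<\infty.
\end{equation}

The first part of the next lemma is a standard recursion argument, with the constant made explicit. The second part compares the decay of the error with the sum of the steps, as is done for greedy expansions in \cite{T2} and for AdaBoost in \cite{MRS}.

\begin{lemma}
\label{seq}
Let $B>0$, and let the real numbers $a_0,a_1,\ldots$ and $\lambda_1,\lambda_2,\ldots$ satisfy
$$
|\lambda_j|\le M,\qquad a_j\le a_{j-1}-\alpha(\mu-1)|\lambda_j|^q,\qquad a_{j-1}\le B\alpha\mu|\lambda_j|^{q-1},\qquad j\ge1.
$$
Then, for every $m\ge1$,
\begin{equation}
\label{seq1}
a_m\le\alpha\mu\kappa^{q-1}B^qm^{1-q}.
\end{equation}
If in addition $a_m\ge-m^{1-q}$, then
\begin{equation}
\label{seq2}
\sum_{j=1}^m|\lambda_j|\le B\kappa\log m+C,\qquad C=C(q,\alpha,\mu,M,B).
\end{equation}
\end{lemma}

\begin{proof}
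The sequence $\{a_j\}$ is non-increasing, and
\begin{equation}
\label{mult}
a_j\le a_{j-1}\Big(1-\frac{(q-1)|\lambda_j|}{B\kappa}\Big).
\end{equation}
For \eqref{seq1} we may assume that $a_m>0$. Let $r:=1/(q-1)$. Since $(1-s)^{-r}\ge1+rs$ for $0\le s<1$, and $|\lambda_j|\ge a_{j-1}^r(B\alpha\mu)^{-r}$, we have
$$
a_j^{-r}\ge a_{j-1}^{-r}\Big(1+\frac{|\lambda_j|}{B\kappa}\Big)\ge a_{j-1}^{-r}+\frac{(B\alpha\mu)^{-r}}{B\kappa},\qquad 1\le j\le m.
$$
Summation gives \eqref{seq1}.

Next, let $n$ be the largest index in $\{1,\ldots,m\}$ with $a_n\ge m^{1-q}$, and let $n=0$ if there is none. If $n\ge1$, then \eqref{mult} and the bound $a_0\le B\alpha\mu M^{q-1}$ give
$$
\sum_{j=1}^n|\lambda_j|\le\frac{B\kappa}{q-1}\log\frac{a_0}{a_n}\le B\kappa\log m+C.
$$
If $n<m$, then $|\lambda_{n+1}|\le M$ and
$$
\alpha(\mu-1)\sum_{j=n+2}^m|\lambda_j|^q\le a_{n+1}-a_m\le2m^{1-q}.
$$
By H\"older's inequality, $\sum_{j=n+2}^m|\lambda_j|\le C$, and \eqref{seq2} follows.
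\end{proof}

\section{Upper Bounds for the Rescaled Pure Greedy Algorithm}
\label{upper}

We begin with the algorithm from \cite{GP}.

\medskip
\noindent
{\bf RPGA(co)($\mu,\D$)}:
\begin{itemize}
\item {\bf Step $0$}: Set $x_0:=0$.
\item {\bf Step $m$}: Select $\varphi_m\in\D$ with $|\lan E'(x_{m-1}),\varphi_m\ran|=\|E'(x_{m-1})\|_\D$. Compute
$$
\lambda_m:=\sgn\lan E'(x_{m-1}),\varphi_m\ran\Big(\frac{|\lan E'(x_{m-1}),\varphi_m\ran|}{\alpha\mu}\Big)^{\frac1{q-1}}
$$
and $\hat x_m:=x_{m-1}-\lambda_m\varphi_m$. Take a minimizer $t_m\in\R$ of $t\mapsto E(t\hat x_m)$, and set $x_m:=t_m\hat x_m$.
\end{itemize}

As usual, we assume that $\varphi_m$ exists. If $E'(x_{m-1})=0$, then $\lambda_m=0$ and we take $t_m=1$. The algorithm produces the representation
$$
x_m=-\sum_{j=1}^m t_jt_{j+1}\cdots t_m\,\lambda_j\varphi_j,
$$
and we denote by $S_m$ the sum of the absolute values of its $m$ coefficients. Thus
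$$
S_0=0,\qquad S_m=|t_m|(S_{m-1}+|\lambda_m|),\qquad\|x_m\|_1\le S_m.
$$

We recall the two inequalities on which the proof in \cite{GP} rests. All outputs lie in $\Omega$, so $|\lambda_m|\le M$ by \eqref{stand}, and the {\bf US} condition gives
\begin{equation}
\label{descent}
E(x_m)\le E(\hat x_m)\le E(x_{m-1})-\alpha(\mu-1)|\lambda_m|^q.
\end{equation}
The line search ensures that $\lan E'(x_{m-1}),x_{m-1}\ran=0$. By convexity, for every $z$ with $\|z\|_1<\infty$,
\begin{equation}
\label{gap}
E(x_{m-1})-E(z)\le\lan E'(x_{m-1}),x_{m-1}-z\ran\le\|z\|_1\,\alpha\mu|\lambda_m|^{q-1}.
\end{equation}
Hence, Lemma \ref{seq} with $B=\|\bar x\|_1$ yields
\begin{equation}
\label{rate}
E(x_m)-E(\bar x)\le\alpha\mu\kappa^{q-1}\|\bar x\|_1^q\,m^{1-q},\qquad m\ge1.
\end{equation}
This is the theorem of Gao and Petrova, with the leading constant from their proof multiplied by $(q-1)^{q-1}\le1$.

The next theorem bounds $S_m$ and extends the rate to perturbed objectives. The case $\delta=0$, $\tilde E=E$ is included, and then there is no restriction on $m$.

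\begin{theorem}
\label{stab}
Let the convex function $E$ satisfy {\bf Condition 0}, the {\bf US} condition and \eqref{stand}, and let $\eps>0$. There are constants $C,c>0$ with the following property. If the {\bf RPGA(co)}$(\mu,\D)$ is applied to a $\delta$-perturbation $\tilde E$ of $E$, then
$$
S_m\le Cm^{\kappa+\eps}\qquad\text{and}\qquad E(x_m)-E(\bar x)\le Cm^{1-q}
$$
for all $m\ge1$ such that $\delta m^{q-1+\kappa+\eps}\le c$. The constants depend on $E$, $\D$, $\mu$, $\eps$ and the constants in the two conditions, but not on $\delta$ or $\tilde E$.
\end{theorem}

\begin{proof}
We may assume that $E(\bar x)=0$. Define
$$
B:=\sup_{\eta>0}\ \inf\{\|z\|_1:\ E(z)\le\eta\}.
$$
Clearly $B\le\|\bar x\|_1$, and $B>0$ because $E(z)\ge E(0)-M_0\|z\|_1$. For $\eta>0$, choose $z$ with $E(z)\le\eta$ and $\|z\|_1\le B+\eta$. By \eqref{close}, $\tilde E(z)\le\eta+\delta(B+\eta)$. We apply \eqref{descent} and \eqref{gap} to $\tilde E$ and let $\eta\to0$. This shows that the numbers
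$$
a_j:=\tilde E(x_j)-\delta B
$$
satisfy the assumptions of Lemma \ref{seq}. Moreover, by \eqref{close},
\begin{equation}
\label{true}
0\le E(x_j)\le a_j+\delta(S_j+B).
\end{equation}

We first derive a crude bound for one step. We require that $c\le E(0)/(2B)$, and we may assume that $\delta\le c$. Then $a_0\ge E(0)/2$, so $|\lambda_1|$ is bounded below by a positive constant. By \eqref{descent}, there is a constant $c_1>0$ with $\tilde E(\hat x_j)\le\tilde E(0)-c_1$ for all $j\ge1$, and convexity gives $\|\hat x_j\|\ge c_1/M_0$. Since $\|x_j\|\le R$, we obtain
\begin{equation}
\label{crude}
S_j\le T(S_{j-1}+M),\qquad T:=RM_0/c_1.
\end{equation}

Next, we find a functional that measures the scale of the outputs. Fix $0<b'<b<B$ with $B\kappa/b'\le\kappa+\eps$. By the definition of $B$, there is $\eta>0$ such that the convex sets $\{z:\ \|z\|_1\le b\}$ and $\{z:\ E(z)\le\eta\}$ are disjoint. The second one has interior points, so the two sets are separated by a non-zero $Y\in X^*$. Since the span of $\D$ is dense, we can normalize $Y$ so that
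$$
\|Y\|_\D=1,\qquad\lan Y,z\ran\ge b\quad\text{whenever }E(z)\le\eta.
$$

Call $m\ge1$ \emph{good} if $\delta(S_j+B)\le j^{1-q}$ for $1\le j\le m$. Let $m$ be good. From \eqref{true} and \eqref{seq1},
\begin{equation}
\label{good}
-j^{1-q}\le a_j\le Cj^{1-q},\qquad E(x_j)\le Cj^{1-q},\qquad1\le j\le m.
\end{equation}
In particular, $\alpha(\mu-1)|\lambda_j|^q\le a_{j-1}-a_j\le Cj^{1-q}$ for $2\le j\le m$. Hence there is an integer $k$, independent of $m$, $\delta$ and $\tilde E$, such that
$$
Y_j:=\lan Y,x_j\ran\ge b,\qquad|\lambda_j|\le b-b',\qquad k\le j\le m.
$$
For $k<j\le m$, we have $\lan Y,\hat x_j\ran\ge Y_{j-1}-|\lambda_j|\ge b'$, and so $t_j>0$. The factor $t_j$ cancels in the ratio $S_j/Y_j$, and therefore
$$
1+\frac{S_j}{Y_j}\le1+\frac{S_{j-1}+|\lambda_j|}{Y_{j-1}-|\lambda_j|}
=\Big(1+\frac{S_{j-1}}{Y_{j-1}}\Big)\frac{Y_{j-1}}{Y_{j-1}-|\lambda_j|}
\le\Big(1+\frac{S_{j-1}}{Y_{j-1}}\Big)e^{|\lambda_j|/b'}.
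$$
We multiply these inequalities and use \eqref{seq2}. Since $Y_m\le R\|Y\|$ and $S_1,\ldots,S_k$ are bounded because of \eqref{crude}, we arrive at
\begin{equation}
\label{Sgood}
S_m\le C_1m^{\kappa+\eps}\qquad\text{for every good }m.
\end{equation}

Finally, if $m=1$ or $m-1$ is good, then \eqref{crude} and \eqref{Sgood} give $S_m+B\le C_2m^{\kappa+\eps}$. The constant $C_2$ does not depend on $c$, and we also require that $c\le1/C_2$. By induction, every $m$ with $\delta m^{q-1+\kappa+\eps}\le c$ is good. The theorem follows from \eqref{good} and \eqref{Sgood}.
\end{proof}

Let us stop at the largest $m$ allowed by Theorem \ref{stab}. In view of \eqref{kappa}, we obtain, for every $\eps>0$ and all small $\delta>0$, an output with
\begin{equation}
\label{floor}
E(x_m)-E(\bar x)\le C\delta^{\frac{\mu-1}{2\mu-1}-\eps}.
\end{equation}

For comparison, consider the \emph{restricted} {\bf RPGA(co)}, in which $t_m$ minimizes $E(t\hat x_m)$ over $t\in[0,1]$ only. Mukherjee, Rudin and Schapire \cite{MRS} introduced this step for the exponential loss and observed that it suffices for an inequality of the type \eqref{gap}.

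\begin{theorem}
\label{restr}
Let $E$ be as in Theorem \ref{stab}. There are $C,c>0$, depending only on $q,\alpha,\mu,M$ and $\|\bar x\|_1$, such that the restricted {\bf RPGA(co)}$(\mu,\D)$, applied to a $\delta$-perturbation of $E$, satisfies
$$
S_m\le C\log(m+1)\qquad\text{and}\qquad E(x_m)-E(\bar x)\le Cm^{1-q}
$$
for all $m\ge1$ with $\delta m^{q-1}\log(m+1)\le c$. In particular, for small $\delta>0$ it reaches the accuracy $C\delta\log(1/\delta)$.
\end{theorem}

\begin{proof}
Inequality \eqref{descent} holds for $\tilde E$ because $t=1$ is allowed. Inequality \eqref{gap} holds because $\lan\tilde E'(x_j),x_j\ran\le0$ for all $j$. Let $E(\bar x)=0$ and $B:=\|\bar x\|_1$, and define $a_j$ and the good indices as above. Then Lemma \ref{seq}, \eqref{true} and \eqref{good} apply. Now $S_m\le\sum_{j\le m}|\lambda_j|$, so \eqref{seq2} gives $S_m+B\le C\log(m+1)$ if $m=1$ or $m-1$ is good. The same induction completes the proof.
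\end{proof}

\section{Lower Bounds for the Rescaled Pure Greedy Algorithm}
\label{lower}

We now show that the constant in \eqref{rate}, the exponent $\kappa$ in Theorem \ref{stab} and the exponent in \eqref{floor} are all sharp. This is the main result of the paper.

\begin{theorem}
\label{main}
Let $1<q\le2$, $\mu>1$ and $\eps>0$. There are a dictionary $\D$ in $X=\ell_q$, a convex function $E$ satisfying {\bf Condition 0}, the {\bf US} condition and \eqref{stand}, and a constant $c>0$, such that the following hold.
\begin{itemize}
\item[(i)] The outputs of the {\bf RPGA(co)}$(\mu,\D)$, applied to $E$, satisfy
$$
\liminf_{m\to\infty}m^{q-1}\big(E(x_m)-E(\bar x)\big)\ge(1-\eps)\,\alpha\mu\kappa^{q-1}\|\bar x\|_1^q.
$$
\item[(ii)] In the same run, the selected elements are linearly independent, and the coefficient of $\varphi_1$ in $x_m$ is at least $cm^{\kappa-\eps}$ for all $m\ge1$.
\item[(iii)] For every $\delta\in(0,1]$ there is $\xi\in X^*$ such that $E-\xi$ is a $\delta$-perturbation of $E$, and the outputs of the {\bf RPGA(co)}$(\mu,\D)$, applied to $E-\xi$, satisfy
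$$
E(x_m)-E(\bar x)\ge c\,\delta^{\frac{\mu-1}{2\mu-1}+\eps}\qquad\text{for all }m\ge0.
$$
\end{itemize}
In these runs, $\varphi_m$ and $t_m$ are uniquely determined at every step. The minimizer $\bar x$ is unique and is a combination of two elements of $\D$. If $q=2$, then $E$ is strongly convex.
\end{theorem}

As in the lower bounds for the Pure Greedy Algorithm in \cite{LT,KS}, we prescribe the outputs and read the dictionary off from them. Here we also have to design the objective, so that \eqref{descent} and \eqref{gap} are almost equalities at every step. One family of coordinates carries the error. The function $E$ is nearly linear in them, which takes care of \eqref{gap}. A second family carries a moving saw-tooth, whose jump uses almost all the curvature allowed by the {\bf US} condition. This takes care of \eqref{descent}. In addition, each selected element contains a negative multiple of the current point, and the line search compensates for it with a factor $t_m\approx1+\kappa/m$.

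We start with the one-dimensional ingredients. We say that a differentiable convex function $f$ on $\R$ is \emph{$\alpha$-smooth} if
$$
f(t+u)-f(t)-uf'(t)\le\alpha|u|^q,\qquad t,u\in\R.
$$
This property is preserved when $f$ is replaced by $h^qf(\cdot/h)$, $h>0$. The function $|t|^q$ is $2$-smooth, since its derivative is H\"older continuous of order $q-1$ with constant $q2^{2-q}$.

\begin{lemma}
\label{profile}
For every $\vartheta\in(0,1)$ there are numbers $\alpha\ge2\sigma>0$ and $H>0$, an integer $N\ge2$, $\alpha$-smooth functions $f,g$, and non-zero sequences $\{p_j\}_{j\in\mathbb Z}$, $\{s_j\}_{j\in\mathbb Z}$ with the following properties. The functions $f-\sigma|\cdot|^q$ and $g-\sigma|\cdot|^q$ are convex, non-negative and vanish at $0$, and
$$
p_j=s_j=0\quad(j\le0),\qquad p_j=0,\ s_j=H\quad(j\ge N).
$$
Moreover, if for $d\in\mathbb Z$ we set
$$
\Gamma_f(d):=\sum_{j=0}^{N-1}f'(p_{j+d})(p_{j+1}-p_j),\qquad
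\Gamma_g(d):=\sum_{j=0}^{N-1}g'(s_{j+d})(s_{j+1}-s_j),
$$
and define $\Gamma:=\Gamma_f+\Gamma_g$, $\gamma:=\Gamma(1)$, $A:=Hg'(H)$, and
$$
\Lambda_0:=\Big(\sum_j|p_{j+1}-p_j|^q+\sum_j|s_{j+1}-s_j|^q\Big)^{1/q},
$$
then
\begin{gather}
\label{P1}
\gamma':=\max\Big\{\sup_{d\ne1}|\Gamma(d)|,\ \sup_d|\Gamma_g(d)|\Big\}<\gamma,\qquad\alpha\mu\Lambda_0^q<\gamma,\\
\label{P2}
|(q-1)\gamma/A-\kappa|<\vartheta,\qquad g(H)>(1-\vartheta)A.
\end{gather}
\end{lemma}

Since $f'(0)=g'(0)=0$, such functions and sequences always satisfy
\begin{equation}
\label{tails}
\Gamma(d)=\Gamma_g(d)=0\quad(d\le-N),\qquad\Gamma(d)=\Gamma_g(d)=A\quad(d\ge N).
\end{equation}

\begin{proof}
By \eqref{tails}, the relations \eqref{P1} and \eqref{P2} amount to finitely many strict inequalities. It is enough to obtain them with $\sigma=0$. They then persist when we add $\sigma|t|^q$ to $f$ and $g$, and $2\sigma$ to $\alpha$, with $\sigma>0$ small.

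Let $L:=\frac q{2(q-1)}\ge1$ and $W:=L-\frac12\ge\frac12$, and define
$$
f(t):=\int_0^t\min\{1,(s-L+1)_+\}\,ds,\qquad\alpha:=WL^{-q}.
$$
We have $|f'(t+u)-f'(t)|\le\min\{1,|u|\}$, and the function $u^{-q}\int_0^u\min\{1,s\}\,ds$, $u>0$, attains its maximum $\alpha$ at $u=L$. Hence $f$ is $\alpha$-smooth. Also, $f(t)=t-W$ for $t\ge L$.

Let $h>0$ be small. In particular, we require that $h^q<\min\{\frac12,\mu-1\}$. We set
$$
g(t):=h^qf(t/h),\qquad H:=(\mu-1+2h^q)Wh^{1-q}.
$$
Then $H\ge Lh$ for small $h$, and so
$$
A=(\mu-1+2h^q)W,\qquad g(H)=(\mu-1+h^q)W.
$$
Next, we fix an integer $K$ with $L/K\le Wh^q$ and $\mu K^{1-q}<h^q$. For $N>K$, we put
$$
p_j:=\frac{L(K+1-j)}K\quad(1\le j\le K),\qquad s_j:=\frac{Hj}N\quad(1\le j\le N),
$$
with $p_j:=0$ for all other $j$, and the remaining $s_j$ as in the statement.

Let $Q_j:=f'(p_j)$. Then $Q_j=(1-L(j-1)/K)_+$ for $j\ge1$, $Q_j=0$ for $j\le0$, and
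$$
\Gamma_f(d)=LQ_d-\frac LK\sum_{j=1}^KQ_{j+d},\qquad
\frac LK\sum_{j\ge2}Q_j\le\frac12\le\frac LK\sum_{j\ge1}Q_j.
$$
Since $Q_1=1$, it follows that
$$
W\le\Gamma_f(1)\le(1+h^q)W,\qquad-(1+h^q)W\le\Gamma_f(d)\le0\quad(d\le0),
$$
and $\Gamma_f(d)=0$ for $d>K$. For $d\ge1$, the difference
$$
\Gamma_f(d)-\Gamma_f(d+1)=L\big(Q_d-Q_{d+1}-Q_{d+1}/K\big)
$$
equals $\frac LK(L-Q_{d+1})>0$ if $Q_{d+1}>0$, and $LQ_d$ otherwise. Thus
$$
\Gamma_f(1)>\Gamma_f(2)\ge\Gamma_f(3)\ge\cdots\ge0.
$$

The numbers $\Gamma_f(d)$ do not depend on $N$. The numbers $\Gamma_g(d)$ lie in $[0,A]$, and for each fixed $d$ they tend to $\int_0^Hg'(t)\,dt=g(H)$ as $N\to\infty$. Therefore, as $N\to\infty$, the number $\gamma$ has a limit in $[(\mu+h^q)W,(\mu+2h^q)W]$, while
$$
\alpha\mu\Lambda_0^q=\alpha\mu\big(L^q+L^qK^{1-q}+H^qN^{1-q}\big)\to\mu W(1+K^{1-q})<(\mu+h^q)W.
$$
We fix $N$ so large that $\alpha\mu\Lambda_0^q<\gamma$, that $\mu W<\gamma<(\mu+3h^q)W$, and that $\Gamma(d)<\gamma$ for $2\le d\le K$. For all other $d\ne1$ we have $\Gamma(d)\le A<\mu W$, and for every $d$ we have $\Gamma(d)\ge-(1+h^q)W>-\mu W$. This proves \eqref{P1}. Finally, $\gamma/A\to\mu/(\mu-1)$ and $g(H)/A\to1$ as $h\to0$, which gives \eqref{P2}.
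\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We apply Lemma \ref{profile} with a small $\vartheta$, to be specified at the end, and define positive numbers $\beta,\beta',\Lambda,\rho$ by
\begin{equation}
\label{param}
\beta:=(1-\vartheta)\frac{(q-1)\gamma}A,\qquad\beta':=(1-\vartheta)\beta,\qquad
\Lambda^q=\frac\gamma{\alpha\mu}=\Lambda_0^q+(\beta\rho)^q.
\end{equation}
This is possible by \eqref{P1}. By \eqref{P2}, both $\beta$ and $\beta'$ tend to $\kappa$ as $\vartheta\to0$.

We will construct one run of the algorithm for each $\nu=0,1,2,\ldots$, all with the same dictionary. The run $\nu=0$ is the unperturbed one. It is convenient to number the steps $n_0,n_0+1,\ldots$, where $n_0$ is a large integer, so that $x_{n_0}$ denotes the first output. This fixed shift does not affect the assertions. Below, $o(\cdot)$ refers to $n_0\to\infty$, and the terms $o(\cdot)$ and ${\mathcal O}(\cdot)$ are uniform in the run and in all step numbers $m,n\ge n_0$.

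\medskip
\noindent{\bf The objective functions.}
We label the unit vectors of $\ell_q$ as
$$
\be,\qquad\be',\qquad\bv_k\ \ (k\ge1),\qquad\bw_k^\nu\ \ (k\ge1,\ \nu\ge0),\qquad\bu^\nu\ \ (\nu\ge1),
$$
and write $x[\be]$, $x[\bv_k]$, and so on, for the coordinates of $x$. Let
\begin{align*}
E(x):={}&\sum_kk^{-q}g\big(kx[\bv_k]\big)+\sum_{k,\nu}k^{-q}f\big(kx[\bw_k^\nu]\big)\\
&+\sigma\Big(|x[\be]-\rho|^q+|x[\be']|^q+\sum_{\nu\ge1}|x[\bu^\nu]|^q\Big).
\end{align*}
Each coordinate enters through an $\alpha$-smooth function. With $\bar x:=\rho\be$, we have
\begin{equation}
\label{growth}
\sigma\|x-\bar x\|^q\le E(x)\le\alpha\|x-\bar x\|^q,
\end{equation}
and $E-\sigma\|\cdot-\bar x\|^q$ is convex. So $E$ is strictly convex, strongly convex if $q=2$, and has the unique minimizer $\bar x$. By convexity, $|f'(t)|\le f(2t)/|t|\le2^q\alpha|t|^{q-1}$ for $t\neq0$, and the same holds for $g$. Hence the partial derivatives of $E$ at $x$ form a functional of norm at most $2^q\alpha\|x-\bar x\|^{q-1}$. Summing over the coordinates, we see that this functional is $E'(x)$, and that the {\bf US} inequality holds for all $x,x'\in X$.

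For $\nu\ge1$, we set
$$
U_\nu:=n_0^{-1}2^{-\nu(q-1)/q},\qquad\eta_\nu:=2^{-\nu\beta'}U_\nu,\qquad\lan\xi_\nu,x\ran:=\sigma qU_\nu^{q-1}x[\bu^\nu].
$$
We also set $U_0=\eta_0=0$, $\xi_0=0$ and $\bu^0=0$. The objective of run $\nu$ is $E_\nu:=E-\xi_\nu$. By \eqref{growth} and since $\|\xi_\nu\|\le\sigma q$, all $E_\nu$ satisfy {\bf Condition 0} with common constants $R$ and $M_0$. They satisfy the {\bf US} condition with constant $\alpha$ and any $M$, and we take $M$ so large that $\mu>\alpha^{-1}M_0M^{1-q}$.

\medskip
\noindent{\bf The line search.}
For $n\ge n_0$, let
$$
y_n^\nu:=\sum_{k>n}\frac1k\big(s_{k-n}\bv_k+p_{k-n}\bw_k^\nu\big),\qquad z_n^\nu:=\bar x+y_n^\nu.
$$
The norms of these vectors do not depend on $\nu$, and
\begin{equation}
\label{ynorm}
\|y_n^\nu\|^q=\Big(\frac{H^q}{q-1}+o(1)\Big)n^{1-q}.
\end{equation}
Fix $\nu$. The outputs of run $\nu$ will have the form
\begin{equation}
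\label{form}
x_n=r_n\big(z_n^\nu+u_n\bu^\nu\big),
\end{equation}
where $r_n$ is the unique minimizer of $r\mapsto E_\nu(r(z_n^\nu+u_n\bu^\nu))$. We call the number $u_n$ \emph{admissible} if
\begin{equation}
\label{adm1}
0\le u_n\le U_\nu\quad\text{and}\quad n\le2^{\nu+1}n_0,
\end{equation}
or if
\begin{equation}
\label{adm2}
U_\nu e^{-2\beta/n}\le u_n\le U_\nu e^{2\beta/n}.
\end{equation}
The estimates that follow are uniform over all admissible $u_n$.

For $\frac12\le r\le2$, the derivative of the function minimized by $r_n$ is
$$
\sigma q\rho^q\sgn(r-1)|r-1|^{q-1}+\lan E'(\bar x+ry_n^\nu),y_n^\nu\ran+\sigma q\big((ru_n)^{q-1}-U_\nu^{q-1}\big)u_n.
$$
The second term is ${\mathcal O}(n^{1-q})$ by \eqref{ynorm}. Under \eqref{adm1}, the third term is ${\mathcal O}(U_\nu^q)$, and $U_\nu^q\le2n^{1-q}/n_0$. Under \eqref{adm2}, it is ${\mathcal O}(U_\nu^q(|r-1|+1/n))$, and $U_\nu\le1/n_0$. As $q\le2$, in both cases the third term is $o(n^{1-q}+|r-1|^{q-1})$. Hence the derivative changes sign on $[1-C/n,1+C/n]$ for a suitable constant $C$. With $F_n:=-E_\nu'(x_n)$, we conclude that
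\begin{equation}
\label{ls}
r_n=1+{\mathcal O}(1/n),\qquad u_n\lan F_n,\bu^\nu\ran=o(n^{1-q}),\qquad\lan F_n,x_n\ran=0.
\end{equation}

\medskip
\noindent{\bf The derivative at $x_n$.}
The functional $F_n$ vanishes on $\be'$, and on $\bw_k^{\nu'}$ and $\bu^{\nu'}$ for $\nu'\ne\nu$. Further,
\begin{equation}
\label{coord}
\lan F_n,\bv_k\ran=-k^{1-q}g'(r_ns_{k-n}),\qquad\lan F_n,\bw_k^\nu\ran=-k^{1-q}f'(r_np_{k-n}),
\end{equation}
and these numbers are zero for $k\le n$. Let $\nu'\ge0$ and $m\ge n_0$. By \eqref{coord}, $-\lan F_n,y_m^{\nu'}\ran$ is a sum over $k>\max\{m,n\}$ of terms of size ${\mathcal O}(k^{-q})$. All but at most $N$ of them equal $k^{-q}Hg'(r_nH)$. Therefore
$$
-\lan F_n,y_m^{\nu'}\ran=\Big(\frac A{q-1}+o(1)\Big)\max\{m,n\}^{1-q}.
$$
The case $m=n$, $\nu'=\nu$, combined with \eqref{ls}, gives
\begin{equation}
\label{F1}
\lan F_n,\bar x\ran=\Big(\frac A{q-1}+o(1)\Big)n^{1-q}.
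\end{equation}
Consequently,
\begin{equation}
\label{F2}
\lan F_n,z_m^{\nu'}\ran=\frac A{q-1}\big(n^{1-q}-m^{1-q}\big)_++o(n^{1-q}).
\end{equation}
For $m>n_0$, we have
\begin{equation}
\label{incr}
z_m^{\nu'}-z_{m-1}^{\nu'}=-\sum_{j=0}^{N-1}\frac{(s_{j+1}-s_j)\bv_{m+j}+(p_{j+1}-p_j)\bw_{m+j}^{\nu'}}{m+j}.
\end{equation}
Put $\Gamma^*:=\Gamma$ if $\nu'=\nu$, and $\Gamma^*:=\Gamma_g$ otherwise. Then \eqref{coord} and \eqref{incr} give
\begin{equation}
\label{F3}
m\lan F_n,z_m^{\nu'}-z_{m-1}^{\nu'}\ran=m^{1-q}\,\Gamma^*(m-n)+o(n^{1-q}).
\end{equation}
Indeed, if $m-n\le-N$, then both the left side and $\Gamma^*(m-n)$ vanish. Otherwise the error is $o(m^{1-q})$, and $m^{1-q}={\mathcal O}(n^{1-q})$.

\medskip
\noindent{\bf The steps.}
For $m>n_0$ and $|\tau|\le2\beta$, let
$$
\Delta_m^\nu(\tau):=(1-\tau/m)z_m^\nu-z_{m-1}^\nu.
$$
We have $m\Delta_m^\nu(\tau)=m(z_m^\nu-z_{m-1}^\nu)-\tau\rho\be-\tau y_m^\nu$. By \eqref{incr} and \eqref{ynorm},
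\begin{equation}
\label{norm}
m^q\|\Delta_m^\nu(\tau)\|^q=\Lambda_0^q+|\tau\rho|^q+o(1),
\end{equation}
uniformly in $\tau$.

We now define the numbers $u_n$ recursively, starting from the admissible value $u_{n_0}:=\eta_\nu$. Suppose that $u_n$ is admissible, and consider the equation
\begin{equation}
\label{step}
\lan F_n,\Delta_{n+1}^\nu(\tau)\ran=\alpha\mu\,r_n^{q-1}\|\Delta_{n+1}^\nu(\tau)\|^q.
\end{equation}
Both sides are continuous in $\tau$. After multiplication by $(n+1)^q$, the left side is $\gamma+o(1)$ by \eqref{F2} and \eqref{F3}, and the right side is $\alpha\mu(\Lambda_0^q+|\tau\rho|^q)+o(1)$ by \eqref{norm}. In view of \eqref{param}, the left side is the larger one at $\tau=0$ and the smaller one at $\tau=\pm2\beta$. So \eqref{step} has a root in $(0,2\beta)$ and a root in $(-2\beta,0)$, and all such roots satisfy $|\tau|=\beta+o(1)$. We let $\tau_{n+1}=\tau_{n+1}^\nu$ be one of these roots, positive if $u_n\le U_\nu$ and negative if $u_n>U_\nu$, and we set
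$$
u_{n+1}:=\frac{u_n}{1-\tau_{n+1}/(n+1)}.
$$
For large $n_0$ we have $|\tau_j|\ge\beta'$. Hence, as long as the roots are positive,
\begin{equation}
\label{prod}
\prod_{j=n_0+1}^n\Big(1-\frac{\tau_j}j\Big)^{-1}\ge\exp\Big(\beta'\sum_{j=n_0+1}^n\frac1j\Big)\ge\Big(\frac{n+1}{n_0+1}\Big)^{\beta'}.
\end{equation}

We check that admissibility is preserved. For $\nu=0$, all $u_n$ are zero, so \eqref{adm2} holds and all the chosen roots are positive. Let $\nu\ge1$. If $u_j\le U_\nu$ for all $j\le n$, then \eqref{prod} and the definition of $\eta_\nu$ give $n+1\le2^\nu(n_0+1)$, and \eqref{adm1} holds. In general, when we pass from $n$ to $n+1$, the number $\log(u_n/U_\nu)$ changes by $(\beta+o(1))/(n+1)$, downwards if it is positive and upwards otherwise. If it crosses zero or starts at zero, then \eqref{adm2} holds for $n+1$. This covers the first index with $u_{n+1}>U_\nu$. If it does not cross zero and \eqref{adm2} holds for $n$, then
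$$
\Big|\log\frac{u_{n+1}}{U_\nu}\Big|\le\frac{2\beta}n-\frac\beta{2(n+1)}\le\frac{2\beta}{n+1},
$$
since $n\ge4$. Thus all $u_n$ are admissible, and the recursion never breaks down.

\medskip
\noindent{\bf The dictionary.}
Let $\D$ consist of the unit vectors
$$
\varphi_{n_0}^\nu:=\frac{z_{n_0}^\nu+\eta_\nu\bu^\nu}{\|z_{n_0}^\nu+\eta_\nu\bu^\nu\|},\qquad
\varphi_m^\nu:=\frac{\Delta_m^\nu(\tau_m^\nu)}{\|\Delta_m^\nu(\tau_m^\nu)\|}\qquad(m>n_0,\ \nu\ge0),
$$
$$
\psi_\pm:=\frac{\beta\rho\,\be\pm\Lambda_0\be'}\Lambda,\qquad
\chi_{\mathbf b}:=n_0^{-1}\mathbf b+(1-n_0^{-q})^{1/q}\be',
$$
where $\mathbf b$ runs over all $\bv_k$ and $\bw_k^\nu$. The closed span of $\D$ contains $\be$, $\be'$ and every $\mathbf b$. It then contains every $z_{n_0}^\nu$, and hence every $\bu^\nu$. So $\D$ is a dictionary. Moreover,
\begin{equation}
\label{xbar}
\bar x=\frac\Lambda{2\beta}(\psi_++\psi_-),\qquad\|\bar x\|_1\le\frac\Lambda\beta.
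\end{equation}

\medskip
\noindent{\bf The runs of the algorithm.}
We claim that, for large $n_0$, the algorithm applied to $E_\nu$ produces the points \eqref{form}. At the origin,
$$
\lan-E_\nu'(0),x\ran=\sigma q\big(\rho^{q-1}x[\be]+U_\nu^{q-1}x[\bu^\nu]\big),
$$
where the last term is absent for $\nu=0$. Let $\zeta:=\|z_{n_0}^\nu\|$, so that $\rho\le\zeta=\rho+o(1)$. The quantity $|\lan E_\nu'(0),\varphi\ran|/(\sigma q\rho^{q-1})$ equals
$$
\frac\rho\zeta\cdot\frac{1+U_\nu^{q-1}\eta_\nu/\rho^q}{(1+\eta_\nu^q/\zeta^q)^{1/q}}\quad\text{for }\varphi=\varphi_{n_0}^\nu,\qquad
\frac\rho\zeta\cdot\frac1{(1+\eta_{\nu'}^q/\zeta^q)^{1/q}}\quad\text{for }\varphi=\varphi_{n_0}^{\nu'},\ \nu'\ne\nu.
$$
Since $\eta_\nu\le U_\nu$, the first value is at least $\rho/\zeta$, with equality only for $\nu=0$. The second one is at most $\rho/\zeta$, with equality only for $\nu'=0$. For all remaining elements of $\D$, the quantity is at most $\beta\rho/\Lambda+o(1)$, and $\beta\rho/\Lambda<1$. Hence the algorithm selects $\varphi_{n_0}^\nu$, and the line search returns $x_{n_0}$.

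Suppose now that the current output is $x_n$. We compare the numbers
$$
V(\varphi):=\Lambda n^{q-1}\lan F_n,\varphi\ran,\qquad\varphi\in\D,
$$
and use that $\beta A/(q-1)=(1-\vartheta)\gamma$. By \eqref{coord} and \eqref{F1},
$$
V(\chi_{\mathbf b})=o(1),\qquad V(\psi_\pm)=(1-\vartheta)\gamma+o(1).
$$
We have $\eta_\nu\le2u_n$, because $u_n$ increases until it exceeds $U_\nu$ and satisfies \eqref{adm2} afterwards. So \eqref{F2} and \eqref{ls} give $V(\varphi_{n_0}^{\nu'})=o(1)$ for all $\nu'$. For $m>n_0$, let $P:=(n/m)^{q-1}$. From \eqref{F2}, \eqref{F3} and \eqref{norm}, we obtain
$$
V(\varphi_m^{\nu'})=P\,\Gamma^*(m-n)-\sgn(\tau_m^{\nu'})(1-\vartheta)\gamma(1-P)_++o(1).
$$
By \eqref{tails}, there are three cases.
\begin{itemize}
\item If $m-n\le-N$, then $V(\varphi_m^{\nu'})=o(1)$.
\item If $|m-n|<N$, then $P=1+o(1)$ and $V(\varphi_m^{\nu'})=\Gamma^*(m-n)+o(1)$.
\item If $m-n\ge N$, then $0<P<1$ and $|V(\varphi_m^{\nu'})|\le\max\{A,(1-\vartheta)\gamma\}+o(1)$.
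\end{itemize}
Since $A=\Gamma_g(N)\le\gamma'$, we have shown that
\begin{equation}
\label{choice}
V(\varphi_{n+1}^\nu)=\gamma+o(1),\qquad
\sup_{\varphi\in\D\setminus\{\varphi_{n+1}^\nu\}}|V(\varphi)|\le\max\{\gamma',(1-\vartheta)\gamma\}+o(1).
\end{equation}
By \eqref{P1}, for large $n_0$ the algorithm must select $\varphi_{n+1}^\nu$. Equation \eqref{step} says precisely that $\lambda_{n+1}=-r_n\|\Delta_{n+1}^\nu(\tau_{n+1})\|$. Therefore
$$
\hat x_{n+1}=x_n+r_n\Delta_{n+1}^\nu(\tau_{n+1})=r_n\Big(1-\frac{\tau_{n+1}}{n+1}\Big)\big(z_{n+1}^\nu+u_{n+1}\bu^\nu\big).
$$
The line search returns $x_{n+1}$, with
\begin{equation}
\label{tn}
t_{n+1}=\frac{r_{n+1}}{r_n}\Big(1-\frac{\tau_{n+1}}{n+1}\Big)^{-1}.
\end{equation}
This proves the claim. From now on $n_0$ is fixed, and the constants may depend on it.

\medskip
\noindent{\bf The three estimates.}
Let $\nu=0$. Since $E(x_n)\ge g(r_nH)\sum_{k\ge n+N}k^{-q}$ and $r_n\to1$, we get from \eqref{P2}
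$$
\liminf_{n\to\infty}n^{q-1}E(x_n)\ge(1-\vartheta)\frac A{q-1}.
$$
On the other hand, \eqref{xbar} and \eqref{param} give
$$
\alpha\mu\kappa^{q-1}\|\bar x\|_1^q\le\frac\gamma\beta\Big(\frac\kappa\beta\Big)^{q-1}=\frac A{(1-\vartheta)(q-1)}\Big(\frac\kappa\beta\Big)^{q-1}.
$$
This proves (i) if $\vartheta$ is small enough.

Let $K$ be the largest index with $p_K\ne0$. The element $\varphi_m^0$ has a non-zero coordinate at $\bw_{m+K}^0$, where all previously selected elements vanish. So the selected elements are linearly independent. By \eqref{tn} and \eqref{prod}, the coefficient of $\varphi_{n_0}^0$ in $x_n$ is
$$
\zeta r_n\prod_{j=n_0+1}^n\Big(1-\frac{\tau_j}j\Big)^{-1}\ge cn^{\beta'}.
$$
This proves (ii) if $\vartheta$ is so small that $\beta'\ge\kappa-\eps$.

Finally, let $\nu\ge1$. The only element of $\D$ with a non-zero coordinate at $\bu^\nu$ is $\varphi_{n_0}^\nu$. Hence
$$
\|\xi_\nu\|_\D\le\delta_\nu:=\frac{\sigma qU_\nu^{q-1}\eta_\nu}\rho=\frac{\sigma q}{\rho n_0^q}\,2^{-\nu(q-1+\beta')}.
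$$
By \eqref{growth} and \eqref{ynorm}, the outputs of run $\nu$ satisfy $E(x_n)\ge c(n^{1-q}+u_n^q)$. Under \eqref{adm1} the first term, and under \eqref{adm2} the second term, is at least a constant multiple of $2^{-\nu(q-1)}$. Thus
$$
E(x_n)-E(\bar x)\ge c\,\delta_\nu^{\frac{q-1}{q-1+\beta'}},\qquad n\ge n_0,
$$
and the same bound holds at the starting point, where $E(0)=\sigma\rho^q$. Given $\delta\in(0,1]$, we take the smallest $\nu\ge1$ with $\delta_\nu\le\delta$, and set $\xi:=\xi_\nu$. Then $E-\xi$ is a $\delta$-perturbation of $E$, and $\delta_\nu\ge c\delta$. By \eqref{kappa}, the exponent above tends to $(\mu-1)/(2\mu-1)$ as $\vartheta\to0$. This gives (iii) for small $\vartheta$, and the theorem is proved.
\end{proof}

Gao and Petrova remark that $\mu$ can be tuned to obtain the best constant in their estimate. By \eqref{rate} and part (i), the true worst-case constant is
$$
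\mu\kappa^{q-1}=(q-1)^{q-1}\mu^q(\mu-1)^{1-q}.
$$
Its smallest value $q^q$ is attained at $\mu=q$, which is therefore the best choice whenever \eqref{stand} allows it. For this choice $\kappa=q$, and the exponent of $\delta$ is $(q-1)/(2q-1)$. A larger $\mu$ improves the stability, but the exponent of $\delta$ always stays below $1/2$. By Theorem \ref{restr}, the loss in part (iii) is due to the algorithm, since the restricted version reaches the accuracy $C\delta\log(1/\delta)$ on the same data. Note also that part (ii) concerns the representation of $x_m$ by the selected elements. It does not exclude a cheaper representation by other elements of $\D$.

\section{The Weak Rescaled Pure Greedy Algorithm}
\label{weak}

In this section, we consider the weak algorithm from \cite{GP} with a constant weakness parameter $\ell\in(0,1]$ and a constant $\mu$.

\medskip
\noindent
{\bf WRPGA(co)($\ell,\mu,\D$)}:
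\begin{itemize}
\item {\bf Step $0$}: Set $x_0:=0$.
\item {\bf Step $m$}: Select any $\varphi_m\in\D$ with $|\lan E'(x_{m-1}),\varphi_m\ran|\ge\ell\,\|E'(x_{m-1})\|_\D$. Define $\lambda_m$, $\hat x_m$, $t_m$ and $x_m$ as in the {\bf RPGA(co)}.
\end{itemize}

In the convergence rate, $\ell$ affects only the constant. In the stability estimates, it changes the exponents.

\begin{theorem}
\label{wmain}
Let $E$ be as in Theorem \ref{stab}. Every run of the {\bf WRPGA(co)}$(\ell,\mu,\D)$, applied to $E$, satisfies
\begin{equation}
\label{wrate}
E(x_m)-E(\bar x)\le\ell^{-q}\alpha\mu\kappa^{q-1}\|\bar x\|_1^q\,m^{1-q},\qquad m\ge1.
\end{equation}
Theorem \ref{stab} and estimate \eqref{floor} hold for this algorithm with the exponents $\kappa$ and $\frac{\mu-1}{2\mu-1}$ replaced by
\begin{equation}
\label{wexp}
\frac\kappa\ell\qquad\text{and}\qquad\frac{\ell(\mu-1)}{\mu+\ell(\mu-1)}.
\end{equation}
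Conversely, for all $1<q\le2$, $\mu>1$, $\ell\in(0,1]$ and $\eps>0$, there are a dictionary in $\ell_q$ and a function $E$ as above for which suitable runs satisfy parts {\rm(i)--(iii)} of Theorem \ref{main}, with the constant from \eqref{wrate} and the exponents \eqref{wexp}.
\end{theorem}

\begin{proof}
Inequality \eqref{descent} is unchanged, and the right side of \eqref{gap} is divided by $\ell$. So Lemma \ref{seq} applies with $B/\ell$ in place of $B$, which gives \eqref{wrate}. In the proof of Theorem \ref{stab}, we keep the definitions of $B$, $a_j$ and $Y$. The bound \eqref{seq2} becomes $(B\kappa/\ell)\log m+C$, and we choose $b'$ with $B\kappa/(\ell b')\le\kappa/\ell+\eps$. The rest of that proof is the same. The second number in \eqref{wexp} is $(q-1)/(q-1+\kappa/\ell)$.

For the converse, we repeat the proof of Theorem \ref{main} with
$$
\beta:=(1-\vartheta)\frac{(q-1)\gamma}{\ell A}
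$$
in \eqref{param}. The construction and the analysis of the first step use only that $\beta>0$ and $\Lambda^q=\Lambda_0^q+(\beta\rho)^q$. In the estimates of $V$, the number $(1-\vartheta)\gamma$ is replaced by $(1-\vartheta)\gamma/\ell$. Thus \eqref{choice} shows that $\varphi_{n+1}^\nu$ is an allowed choice for the weak algorithm. Now $\beta$ and $\beta'$ tend to $\kappa/\ell$ as $\vartheta\to0$, which gives (ii) and (iii) with the exponents \eqref{wexp}. Part (i) follows as before from
$$
\ell^{-q}\alpha\mu\kappa^{q-1}\|\bar x\|_1^q\le\frac A{(1-\vartheta)(q-1)}\Big(\frac\kappa{\ell\beta}\Big)^{q-1}.
$$
This completes the proof.
\end{proof}

\end{document}
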